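# The Typical Number of Nash Equilibria with Random Absolute-Value and Huber Costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pang and Sun have studied Nash games whose costs are sums of convex piecewise quadratic functions of affine forms, together with a penalty algorithm for solving them. This paper asks how many equilibria such a game typically has, and answers the question for one basic random ensemble. Each of $N$ players chooses a number in $[-1,1]$ to minimize the sum of the absolute values of $m\ge N^4$ independent affine forms, with $m$ odd. The player's own coefficient is one, the rivals' coefficients are uniform on a sphere and have a fixed variance $\gamma^2>0$, and the constant terms are uniform on a long interval. The expected costs define a game with strictly dominant strategies. We prove that nevertheless, for large $N$ and with any prescribed probability less than one, the sampled game has $\gamma^N\sqrt{N!}$ equilibria up to a factor polynomial in $N$. The penalized subgames, whose costs are sums of Huber functions, obey the same law once the penalty parameter $\rho$ exceeds $m$ times a power of $N$. If $\rho\ge1$ and $\rho N(N+\log m)=o(m)$, they have a unique equilibrium with probability tending to one.

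**Key words:** Nash equilibrium, piecewise quadratic cost, random game, penalized subgame, second moment method

**Mathematics Subject Classification:** 91A06, 90C20, 90C15, 60D05

## 1 Introduction

In [11], Pang and Sun considered games in which each player minimizes, over a compact polyhedron, a sum of convex piecewise quadratic functions of affine forms in all the strategies. They noted that the variational inequality of such a game need not be monotone. Under a boundedness condition, they proved that the equilibria of a sequence of penalized subgames accumulate at equilibria of the game. Their analysis does not say how large a set the algorithm is selecting from. Our objective is to determine the size of this set for a typical instance of the simplest kind.

Specifically, we deal with $N$ players with scalar strategies, each minimizing a sum of $m$ random absolute values; the distribution is given in Section 2 and has a fixed coupling strength $\gamma>0$. For odd $m$, all best replies are unique. The averaged costs converge as $m\to\infty$ to those of a game with strictly dominant strategies, so one might expect a unique equilibrium when $m$ is large. We show instead that, for large $N$ and every odd $m\ge N^4$, the number $Z$ of equilibria satisfies

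$$N^{-C}\gamma^N\sqrt{N!}\ \le\ Z\ \le\ C\,\gamma^N\sqrt{N!}$$

with probability at least $1-\varepsilon$, where $C$ depends only on $\gamma$ and $\varepsilon$. By comparison, a game on the same cube with convex quadratic costs has at most one isolated equilibrium in the relative interior of each face, hence at most $3^N$. We also show that the penalized subgames pass from one equilibrium to this many as the penalty parameter grows. We do not treat other distributions of the data, or the intermediate range of that parameter.

To place the result, we recall some earlier work. The theory of sample average approximation establishes convergence of equilibria as the sample grows [3, 16], but does not count them. Games whose players solve quantile regressions arise in econometrics [5]. For a single player, the law of the optimal basis was studied by Koenker and Bassett [8] and Knight [7], and we borrow the device of summing over bases. For random finite games, there are limit laws for the number of pure equilibria [12], formulas for the *expected* number of mixed equilibria [9], and statistical mechanics predictions for the typical number [2]. Closest in spirit are the results on smooth Gaussian fields. Fyodorov and Khoruzhenko [4] computed the expected number of zeros of a random vector field, and Subag [14] and Kivimae [6] proved concentration of such counts on spheres by the second moment method. Those counts are exponential in the dimension. We know of no published result that determines the typical number of equilibria for games of the form considered in [11].

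The upper bound above is a first moment calculation of the usual Kac–Rice type. The difficulty lies in the lower bound. Even after the determinant weights are divided out, the ratio of the second moment to the squared mean tends to $2/\sqrt e>1$. Such an excess is usually removed by conditioning on short cycles, following Robinson and Wormald [13]. Here the relevant cycles would be those of a smoothed Jacobian at an unknown random point. We therefore weight the solutions, as Achlioptas and Peres [1] did for random formulas, but with a signed weight suggested by topology. The indices of the equilibria sum to one, so they form a weighted count with no variance at all. We expand the determinant that defines the index into principal minors and keep only the minors of bounded order. The variance stays small, while each equilibrium now contributes so little that there must be very many of them.

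Beginning with the first moment, we go on to compute the joint law of two equilibria, and we combine the two in the last section.

## 2 The Random Game

Fix $\gamma>0$, let $m\ge3$ be odd, and put $X\equiv[-1,1]^N$ and $L\equiv4(1+\gamma N)$. Player $\nu$'s problem is

$$\begin{array}{ll}\text{minimize}&\theta_\nu(x)\equiv\displaystyle\sum_{i=1}^m p\big(r_i^\nu(x)\big),\qquad r_i^\nu(x)\equiv(e^{\nu,i})^Tx+f_i^\nu,\\[2mm] \text{subject to}&x_\nu\in[-1,1].\end{array}\tag{1}$$

Here $e^{\nu,i}=\delta^\nu+w^{\nu,i}$, where $\delta^\nu$ is the $\nu$-th unit vector. The vector $w^{\nu,i}$ is uniform on the sphere

$$S_\nu\equiv\{w\in\mathbb R^N: w_\nu=0,\ |w|=\gamma\sqrt{N-1}\},$$

the offset $f_i^\nu$ is uniform on $[-L,L]$, and all these data are independent. We call the $r_i^\nu$ *residuals*.

Let $G_\infty$ be the game with $p(t)=|t|$. In the penalized subgame (15) of [11] with parameter $\rho$, each player can minimize out the auxiliary variables, which do not affect the rivals. By [11, Proposition 1], what remains is (1) with the Huber function

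$$p(t)=\min_y\Big\{|y|+\frac\rho2(t-y)^2\Big\}=\begin{cases}\rho t^2/2&\text{if }|t|\le1/\rho,\\ |t|-1/(2\rho)&\text{otherwise.}\end{cases}$$

Call this game $G_\rho$. For $1\le\rho\le\infty$, let $Z_\rho$ be the number of equilibria of $G_\rho$; by convexity and compactness, $Z_\rho\ge1$. Put

$$\Delta\equiv\gamma^N\sqrt{N!}.$$

Throughout, $N$ is sufficiently large. Constants may depend on $\gamma$ and on other quantities declared fixed, but not on $N$, $m$ or $\rho$. The symbol $\widetilde O$ hides powers of $\log N$. A quantity is *negligible* if it is $O(N^{-\alpha})$ for every fixed $\alpha$.

On $X$ we have $|(e^{\nu,i})^Tx|\le L/4$. Since $\mathbb Ew^{\nu,i}=0$, it follows that

$$\mathbb P\big(r_i^\nu(x)\le y\big)=\frac{L+y-x_\nu}{2L}\qquad\text{for }x\in X,\ |y|\le1,\tag{2}$$

and that $\mathbb E|r_i^\nu(x)|=(L^2+x_\nu^2+\gamma^2|x^{-\nu}|^2)/(2L)$. Thus $x_\nu=0$ is strictly dominant for the expected costs of $G_\infty$.

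Call player $\nu$ *free* at $x$ if $|x_\nu|<1$. Call a term *central* if its residual is less than $1/\rho$ in absolute value, or is zero when $\rho=\infty$. Every other term has slope $\pm1$ in $x_\nu$. As $m$ is odd, a free player has a central term at any best reply, and best replies are unique. Almost surely, at most $d$ residuals vanish at any point of a $d$-dimensional face of $X$. Hence at an equilibrium of $G_\infty$ each free player has exactly one central term.

A *basis* $\beta$ is a choice of one term for each player. Let $W_\beta$ have the chosen vectors $w$ as its rows, and let $x_\beta$ be the point where the chosen residuals vanish. The basis is *active* if $x_\beta\in\operatorname{int}X$ and exactly $h\equiv(m-1)/2$ of each player's residuals are positive there. Almost surely, the active bases correspond bijectively to the interior equilibria of $G_\infty$. For finite $\rho$, an active basis is *crowded* if some term outside it is central at $x_\beta$. If an active basis is not crowded, then $x_\beta$ is also an equilibrium of $G_\rho$, because each player's derivative there is $h-h=0$.

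The first moments are found by comparison with the *uncoupled game*, in which every $w^{\nu,i}$ is replaced by zero. That game has exactly one equilibrium. Let $k_\nu$ be the number of player $\nu$'s central terms there, with $k_\nu\equiv0$ if the player is not free. Put $\kappa\equiv\mathbb E[k_\nu^{-1};k_\nu>0]\le1$. Let $d_j$ be the number of derangements of $j$ objects, so that $d_0=1$ and $d_1=0$.

**Proposition 1** Let $1\le\rho\le\infty$.

(a) $\displaystyle(\mathbb EZ_\rho)^2\le\sum_{j=0}^N\binom Nj d_j(\gamma^2\kappa)^j\le e^{1/\gamma^2}\Delta^2$.

(b) Let $W$ have independent rows uniform on $S_1,\dots,S_N$. For bounded measurable $F$,

$$\mathbb E\sum_{\beta\text{ active}}\frac{F(W_\beta)}{|\det(I+W_\beta)|}=q^N\,\mathbb EF(W),\qquad\text{where }1-2e^{-m/(2L^2)}\le q\le1.$$

(c) For finite $\rho$, $\displaystyle\mathbb E\sum_{\beta\text{ crowded}}\frac1{|\det(I+W_\beta)|}\le\frac{Nm}{L\rho}$.

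**Proof.** Define the *pattern* of an equilibrium to consist of the strategies of the players who are not free and, for each free player, the set of central terms and the signs of the other residuals. A pattern prescribes the mean of each free player's central residuals. This is a linear system for the free coordinates. Its determinant is $\det(I+\overline W)$, where row $\nu$ of $\overline W$ is the mean of the central vectors $w^{\nu,i}$ if $\nu$ is free, and is zero otherwise. The determinant is an analytic function of these vectors with expectation one, so it is almost surely nonzero.

Condition on these vectors. Change variables from the central offsets to the free coordinates of $x$ and the deviations of the central residuals from their means. The Jacobian is $|\det(I+\overline W)|$ times its value in the uncoupled game, and the density of the offsets is constant on the relevant region. The remaining requirements of the pattern concern independent terms, and depend only on their residuals at $x$ truncated to $[-1,1]$. By (2), they have the same probability as in the uncoupled game. Thus the probability of a pattern is $\mathbb E|\det(I+\overline W)|$ times its probability in the uncoupled game. Summing over patterns gives

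$$\mathbb EZ_\rho=\mathbb E|\det(I+\overline W)|,$$

where now row $\nu$ is the mean of $k_\nu$ independent uniform points of $S_\nu$, or is zero if $k_\nu=0$.

These rows are independent and centered, and their off-diagonal entries are uncorrelated with variance $\gamma^2\kappa$. Distinct terms in the permutation expansion of the determinant are therefore orthogonal, and the sum in (a) equals $\mathbb E\det(I+\overline W)^2$. This gives the first inequality in (a). The second follows from $d_j\le j!$.

The same change of variables proves (b), where $q$ is the probability that the median of $m$ offsets lies in $(-1,1)$. Hoeffding's inequality bounds $q$. It also shows that the left side of (c) is the probability that the uncoupled game has a crowded basis. Each of the $2N$ gaps adjacent to the players' medians is distributed as the minimum of $m$ uniform points of $[0,2L]$. It is thus shorter than $1/\rho$ with probability at most $m/(2L\rho)$. □

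We also need to know that the determinants are rarely much smaller than $\Delta$. If $w$ is uniform on $S_\nu$ and $v\perp\delta^\nu$ is a unit vector, then $t=w^Tv$ has density

$$g(t)=g_0\Big(1-\frac{t^2}{\gamma^2(N-1)}\Big)_+^{(N-4)/2}.$$

Put $c\equiv\mathbb E|t|$. Then $g(t)=g_0+O(t^2)$, and as $N\to\infty$,

$$c\to\gamma\sqrt{2/\pi},\qquad g_0/c\to1/(2\gamma^2).\tag{3}$$

Moreover, for every unit vector $v\in\mathbb R^N$,

$$(\delta^\nu+w)^Tv\ \text{ has density at most }C\text{ on }[-\tfrac12,\tfrac12].\tag{4}$$

If $|v^{-\nu}|\ge\frac12$, this follows from $g\le g_0$. Otherwise it follows from $|v_\nu|>\frac34$ and $|t|g(t)\le\frac12$.

The next result uses the base-times-height formula for a determinant, as in [15].

**Proposition 2** Let $W$ have independent rows $w^\nu\in S_\nu$. Suppose that the law of $w^\nu$ is invariant under the orthogonal maps fixing $\delta^\nu$ and some unit vector $v^\nu\perp\delta^\nu$. Suppose also that for each $\nu$, either (i) this law has density at most 2 relative to the uniform law, or (ii) $|(w^\nu)^Tv^\nu|\le1$ almost surely. If (i) holds for at least two rows, then for all $\alpha>0$,

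$$\mathbb P\big(|\det(I+W)|<N^{-\alpha}\Delta\big)\le N^{C_0-\alpha/2},$$

where $C_0$ depends only on $\gamma$.

**Proof.** For a standard Gaussian vector $\Gamma$ in $\mathbb R^d$, put $\chi(d)\equiv\mathbb E|\Gamma|^{-1/2}=d^{-1/4}(1+O(1/d))$. If a uniform unit vector of $\mathbb R^n$ is projected on a $d$-dimensional subspace, the moment of order $-\frac12$ of its length is $\chi(d)/\chi(n)$.

Let $U_\nu\equiv\{\delta^\nu,v^\nu\}^\perp$, and let $\tilde w^\nu$ be the projection of $w^\nu$ on $U_\nu$. The nonnegative variable $(|\tilde w^\nu|/|w^\nu|)^{-1/2}-1$ has mean $O(1/N)$ under the uniform law, hence also in case (i). In case (ii) it is bounded by $O(1/N)$.

Order the rows of $I+W$ so that the last two satisfy (i). The absolute determinant is the product of the distances of the rows from the spans of their predecessors. For the $j$-th row, $j\le N-2$, the space $U_\nu$ contains a subspace of dimension $d=N-1-j$ orthogonal to the predecessors. Projecting on it shows that the conditional moment of order $-\frac12$ of the distance is at most

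$$\mathbb E|\tilde w^\nu|^{-1/2}\,\frac{\chi(d)}{\chi(N-2)}=(\gamma^2d)^{-1/4}\big(1+O(1/d)\big).$$

For the last two rows this moment is bounded by a constant, by (4). Hence $\mathbb E|\det(I+W)|^{-1/2}\le N^{C_0}\Delta^{-1/2}$, and Markov's inequality finishes the proof. □

## 3 Pairs of Equilibria

In this section $m\ge N^4$. Our goal is to describe the measure $\Pi$ on triples $(u,W,W')$ defined by

$$\int F\,d\Pi\equiv\mathbb E\sum_{\substack{\beta\ne\beta'\\ \text{both active}}}\frac{F\big(\tfrac m{2L}(x_{\beta'}-x_\beta),\,W_\beta,\,W_{\beta'}\big)}{|\det(I+W_\beta)|\,|\det(I+W_{\beta'})|}.$$

For $u\in\mathbb R^N$ off the coordinate axes, put

$$\hat u\equiv u/|u|,\qquad s\equiv c|u|,\qquad\eta\equiv u/\sqrt s.$$

Then $u=c|\eta|\eta$, so that

$$s=c^2|\eta|^2,\qquad du=2s^{N/2}d\eta.\tag{5}$$

The measure $\Pi$ will turn out to concentrate on

$$T\equiv\Big\{u:\ \max_\nu|\eta_\nu|\le\log N,\quad\big||\eta|^2-N\big|\le N^{3/4}\Big\}.$$

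We begin with one player $\nu$. Let $w,w'$ be independent and uniform on $S_\nu$. Put $e\equiv\delta^\nu+w$ and $e'\equiv\delta^\nu+w'$, and let $\sigma,\sigma'$ be the signs of $e^Tu$ and $e'^Tu$. Let $g_\nu(u)\equiv g(u_\nu/|u^{-\nu}|)/|u^{-\nu}|$ be the density of $e^Tu$ at zero. Define

$$a\equiv\mathbb E(e^Tu)_+,\qquad b\equiv\mathbb E(e^Tu)_-,\qquad s_\nu\equiv a+b.$$

Then $a-b=u_\nu$, and $s_\nu/|u|$ lies between two positive constants. Let $P_n$ be the probability that the difference of independent Poisson variables with means $a$ and $b$ equals $n$. Finally, put

$$\psi_\nu(u)\equiv\mathbb EP_{-(\sigma+\sigma')/2}+g_\nu(u)P_0,$$

and let $\varphi$ denote the standard normal density.

**Proposition 3** (a) There are constants $C,c_1>0$ such that $g_\nu(u)\le C/|u|$ and

$$P_n\le C(1+|u|)^{-1/2}e^{-c_1\eta_\nu^2},\qquad n=0,\pm1.$$

(b) Fix $\epsilon_0>0$. If $|u|\ge\epsilon_0N$ and $|\eta_\nu|\le\log N$, then

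$$P_{\pm1}/P_0=1\pm\hat u_\nu/c+\widetilde O(N^{-1}),\qquad\psi_\nu/P_0=1+\widetilde O(N^{-1}),\tag{6}$$

$$\psi_\nu=s^{-1/2}\varphi(\eta_\nu)\exp\big(Q(\eta_\nu)/s+\widetilde O(N^{-2})\big),\tag{7}$$

where $Q$ is a quartic polynomial with bounded coefficients and $\int Q\varphi=-c^2/2$.

**Proof.** Put $\xi\equiv u_\nu/s_\nu$ and $\zeta\equiv2\sqrt{ab}=s_\nu\sqrt{1-\xi^2}$. In terms of the modified Bessel functions,

$$P_0=e^{-s_\nu}I_0(\zeta),\qquad P_{\pm1}=s_\nu(1\pm\xi)\,e^{-s_\nu}I_1(\zeta)/\zeta.$$

As $\zeta\to\infty$, by [10, §10.40],

$$I_0(\zeta)=\frac{e^\zeta}{\sqrt{2\pi\zeta}}\Big(1+\frac1{8\zeta}+O(\zeta^{-2})\Big),\qquad\frac{I_1(\zeta)}{I_0(\zeta)}=1-\frac1{2\zeta}+O(\zeta^{-2}).$$

Note that $s_\nu-\zeta\ge s_\nu\xi^2/2$. If $|\xi|\le\frac12$, we obtain $P_n\le C(1+s_\nu)^{-1/2}e^{-s_\nu\xi^2/2}$. Otherwise,

$$P_n\le C(1+s_\nu)e^{-s_\nu\xi^2/2}\le C'(1+s_\nu)^{-1/2}e^{-s_\nu\xi^2/4}.$$

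Together with (4), this proves (a).

In (b), we have $\hat u_\nu^2=c^2\eta_\nu^2/s=\widetilde O(N^{-1})$. Since $\mathbb E|t+y|=c+g_0y^2+O(y^4)$,

$$s_\nu=s\big(1+\lambda\hat u_\nu^2+O(\hat u_\nu^4)\big),\qquad\lambda\equiv g_0/c-\tfrac12.$$

Up to factors $1+\widetilde O(N^{-1})$, we also have

$$\xi=\hat u_\nu/c=\eta_\nu/\sqrt s,\qquad\bar\sigma\equiv\mathbb E\sigma=2g_0\hat u_\nu,\qquad g_\nu(u)=g_0c/s.$$

The first part of (6) follows. Next,

$$\begin{aligned}\frac{\psi_\nu}{P_0}&=\frac{1-\bar\sigma^2}2+\frac{I_1(\zeta)}{I_0(\zeta)\sqrt{1-\xi^2}}\Big(\frac{1+\bar\sigma^2}2-\bar\sigma\xi\Big)+g_\nu(u)\\&=1-\frac1{4s}+\frac{\xi^2}4-\bar\sigma\xi+g_\nu(u)+\widetilde O(N^{-2}),\end{aligned}$$

which gives the second part. Using $\zeta-s_\nu=-s_\nu(\xi^2/2+\xi^4/8+O(\xi^6))$, we find

$$\log\frac{\sqrt s\,P_0}{\varphi(\eta_\nu)}=\frac1{8s}+\frac{\xi^2}4-\frac{\eta_\nu^4}{8s}+\frac\lambda2\hat u_\nu^2(\eta_\nu^2-1)+\widetilde O(N^{-2}).$$

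Hence (7) holds with

$$Q(y)=\Big(-\frac18+\frac{y^2}2-\frac{y^4}8\Big)+g_0c\,(1-2y^2)+\frac{\lambda c^2}2(y^4-y^2).$$

The three summands have Gaussian means $0$, $-g_0c$ and $g_0c-c^2/2$. □

The next proposition shows that, for given $u$, the measure $\Pi$ factors over the players. Each player either uses different terms in the two bases or *shares* one term between them.

**Proposition 4** We have

$$\Pi=du\,\Big(\bigotimes_\nu\mu_\nu-\bigotimes_\nu\mu''_\nu\Big),\qquad\mu_\nu=\mu'_\nu+\mu''_\nu,\tag{8}$$

where $\mu'_\nu,\mu''_\nu$ are measures on $S_\nu\times S_\nu$, depending on $u$, of the following form.

- $\mu'_\nu$ has a density $R_\nu(\sigma,\sigma')$ relative to the uniform law of $(w,w')$.
- $\mu''_\nu$ is $g_\nu(u)R_\nu^0$ times the law of $(w,w)$ conditioned on $e^Tu=0$.

Let $R$ be $R_\nu(\sigma,\sigma')$ with $n=-(\sigma+\sigma')/2$, or $R^0_\nu$ with $n=0$. Then

$$0\le R\le e^{3s_\nu/m}P_n\ \text{ for all }u,\qquad R=P_n\big(1+O(N^{-2})\big)\ \text{ for }u\in T.\tag{9}$$

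**Proof.** Fix $\beta\ne\beta'$, and let $J$ be the set of players who share, so that $|J|<N$. Put $E\equiv I+W_\beta$ and $E'\equiv I+W_{\beta'}$, and let $E_J$ consist of their common rows. Write $x_\beta=x$ and $x_{\beta'}=y=x+2Lu/m$. Given $E$ and $E'$, the pair $(x,u)\in\mathbb R^N\times\ker E_J$ is a one-to-one linear function of $2N-|J|$ offsets. Where $x,y\in X$, its density is

$$(2L)^{-N}m^{|J|-N}\,\frac{|\det E|\,|\det E'|}{\det(E_JE_J^T)^{1/2}}.$$

The numerator cancels the denominator in the definition of $\Pi$. There are $m^N(m-1)^{N-|J|}$ pairs with a given $J$. Thus each player carries a factor $\bar m/(2L)$, where $\bar m=m$ for $\nu\in J$ and $\bar m=m-1$ otherwise.

We next exchange the integrations over $E_J$ and $u$. Consider two measures on $\{(u,E_J):E_Ju=0\}$. In the first, $E_J$ has its own law and $u$ has Lebesgue measure on $\ker E_J$, divided by $\det(E_JE_J^T)^{1/2}$. In the second, $u$ has the measure $\prod_{\nu\in J}g_\nu(u)\,du$ and the rows are conditioned on $E_Ju=0$. By the coarea formula, they agree wherever $(u,E_J)\mapsto E_Ju$ is a submersion in each argument separately.

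The remaining set is null for both measures. For the first, degeneracy requires $u^{-\nu}$ to be parallel to $w^\nu$ for some $\nu\in J$. This confines $u$ to a line determined by that row, which almost surely meets $\ker E_J$ in a null set. For the second, the at most $N-1$ conditioned rows are almost surely linearly independent, because each is uniform on a sphere that spans $u^\perp$.

It remains to impose that both bases be active. Each of player $\nu$'s other $\bar m-1$ residuals has, at $(x,y)$, the signs $(-,+)$, $(+,-)$ and $(+,+)$ with respective probabilities

$$\frac am,\qquad\frac bm,\qquad\frac12+\frac{x_\nu}{2L}-\frac bm.$$

If $\nu\in J$, exactly $h$ of them must be positive at each point. Otherwise, $h-\mathbf 1_{\{\sigma'=-1\}}$ must be positive at $x$ and $h-\mathbf 1_{\{\sigma=1\}}$ at $y$. In either case, the numbers $j,k$ of residuals of the first two types must satisfy $j-k=n$, and the number of the third type is then prescribed. The probability of this event depends on $x$ only through $x_\nu$, so the integral over $x$ factors. This proves (8), with $R$ equal to $\bar m/(2L)$ times the integral of that probability over $\{x_\nu:|x_\nu|<1,\ |y_\nu|<1\}$. We take $R=0$ unless $2Lu/m\in(-2,2)^N$, in which case $p_0\equiv s_\nu/m\le\frac14$.

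Given $j$ and $k$, the number of residuals of the third type is binomial, with $\bar m-1-j-k$ trials and success probability

$$\tilde p=\frac{1/2+x_\nu/(2L)-b/m}{1-p_0}.$$

As a function of $\tilde p$, the probability of any possible value is $(\bar m-j-k)^{-1}$ times a beta density. Consequently,

$$R=\sum_{j-k=n}\frac{\bar m!}{j!\,k!\,(\bar m-j-k)!}\Big(\frac am\Big)^j\Big(\frac bm\Big)^k(1-p_0)^{\bar m-j-k}\,\pi_{jk}.\tag{10}$$

Here $\pi_{jk}\in[0,1]$ is the mass that the beta law gives to the range of $\tilde p$, or is zero if the prescribed value is impossible.

The logarithm of the ratio of the binomial$(\bar m,p_0)$ and Poisson$(\bar mp_0)$ probabilities of a value $l$ is

$$\sum_{0\le i<l}\log\frac{1-i/\bar m}{1-p_0}+\bar m\big(p_0+\log(1-p_0)\big)\le-\log(1-p_0).$$

Indeed, the sum is at most $-\log(1-p_0)+\bar m\int_0^{p_0}\log\frac{1-t}{1-p_0}\,dt$. Replacing the Poisson mean by $s_\nu$ costs a factor of at most $e^{p_0}$. Given $j+k$, the split into $j$ and $k$ has the same law in the multinomial and Poisson cases. This proves the upper bound in (9).

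For $u\in T$, $s_\nu$ is of order $N$, and $P_n\ge e^{-\log^2N}$ by Proposition 3. The terms with $j+k>8s_\nu$ contribute $O(e^{-s_\nu})$ to both $R$ and $P_n$. In the other terms of (10), the multinomial probability is the Poisson probability times $1+O(N^2/m)$. The beta law has mean $\frac12+O(N/m)$ and variance $O(1/m)$, and the range of $\tilde p$ contains $[\frac12-\frac1{8L},\frac12+\frac1{8L}]$. So $\pi_{jk}=1-O(L^2/m)$ by Chebyshev's inequality. Since $m\ge N^4$, this completes (9). □

Write $|\mu_\nu|$ for the total mass of $\mu_\nu$. For $u\in T$, let $\mathbb P_u\equiv\bigotimes_\nu(\mu_\nu/|\mu_\nu|)$, a probability law for $(W,W')$. By (3), (6) and (9), the players share independently under $\mathbb P_u$, each with probability

$$(1+o(1))\frac{g_0}{|u|}=\frac{1+o(1)}{2\gamma^2N}.\tag{11}$$

In particular, the probability that at least $N-1$ players share is negligible.

**Proposition 5** The measure $\Pi$ differs by a negligible total variation from $\mathbf 1_T(u)\prod_\nu|\mu_\nu|\,du\,\mathbb P_u$. The total mass of the latter tends to $2/\sqrt e$.

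**Proof.** In view of (8) and (11), the first assertion says that $\Pi(u\notin T)$ is negligible. We use (9) and Proposition 3 in three regions.

For $|u|\le1$, the density of $u$ is at most $C^N|u|^{1-N}$, because some player does not share. Its integral is at most $(C'/\sqrt N)^N$.

For $1\le|u|\le\epsilon_0N$, the density is at most $C^Ns^{-N/2}$. By (5), its integral is at most $2C^N$ times the volume of a ball of radius $\sqrt{\epsilon_0N/c}$. This is at most $2^{-N}$ for a suitable fixed $\epsilon_0$.

For $|u|\ge\epsilon_0N$, note that $\prod_\nu e^{3s_\nu/m}\le\exp(C|\eta|^2/N^3)$. The density of $\eta$ is therefore at most $2\prod_\nu\bar\varphi(\eta_\nu)$, where

$$\bar\varphi(y)\equiv\begin{cases}\varphi(y)\exp\big(C(1+y^4)/N\big)&\text{if }|y|\le\log N,\\ Ce^{-c_1y^2/2}&\text{otherwise.}\end{cases}$$

The mass of $\bar\varphi$ outside $[-\log N,\log N]$ is negligible. Inside, its mass and second moment are $1+O(1/N)$. A union bound disposes of the event $\max_\nu|\eta_\nu|>\log N$. Hoeffding's inequality then disposes of $\big||\eta|^2-N\big|>N^{3/4}$.

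Finally, (5), (7) and (9) give

$$\int_T\prod_\nu|\mu_\nu|\,du=(2+o(1))\int_{u\in T}\exp\Big(\frac1{c^2|\eta|^2}\sum_\nu Q(\eta_\nu)\Big)\prod_\nu\varphi(\eta_\nu)\,d\eta.$$

Under the Gaussian law, $T$ has probability tending to one, and the exponent tends to $-\frac12$ in probability. On $T$, the square of the exponential is at most $\prod_\nu\exp(C(1+\eta_\nu^4)/N)$, whose Gaussian integral over $T$ is bounded. By uniform integrability, the limit is $2e^{-1/2}$. □

Let $\tau_k(W)$ be the sum of the principal minors of order $k$ of $W$, so that $\det(I+zW)=\sum_k\tau_k(W)z^k$. Define numbers $H_{kl}$ by

$$H(z,z')\equiv\Big(1-\frac z2\Big)e^{z/2}\Big(1-\frac{z'}2\Big)e^{z'/2}\,\frac{e^{-zz'/2}}{1-zz'/2}=\sum_{k,l\ge0}H_{kl}\,z^kz'^l.$$

The series converges absolutely for $|z|,|z'|<\sqrt2$, and

$$\sum_{k,l\ge0}H_{kl}=H(1,1)=\frac{\sqrt e}2.\tag{12}$$

This is exactly the reciprocal of the limit in Proposition 5.

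**Proposition 6** For fixed $k$ and $l$, $\mathbb E_u[\tau_k(W)\tau_l(W')]\to H_{kl}$ uniformly in $u\in T$.

**Proof.** Let $(w,w')$ be the $\nu$-th pair of rows. Let $v^\nu$ be the unit vector along $u-u_\nu\delta^\nu$, so that $|v^\nu-\hat u|=\widetilde O(N^{-1/2})$. Put $t\equiv w^Tv^\nu$, $t'\equiv w'^Tv^\nu$ and $U_\nu\equiv\{\delta^\nu,v^\nu\}^\perp$. By (6) and (9), the density of $\mu'_\nu/|\mu_\nu|$ is

$$1-\frac{\hat u_\nu}{2c}(\sigma+\sigma')+\widetilde O(N^{-1}).\tag{13}$$

Under the uniform law, $\mathbb Et=0$ and $\mathbb E[t\sigma]=c+\widetilde O(N^{-1})$. If the player shares, then $t=t'=-u_\nu/|u^{-\nu}|=\widetilde O(N^{-1/2})$. Hence $\mathbb E_ut$ and $\mathbb E_ut'$ are both $-\hat u_\nu/2+\widetilde O(N^{-1})$, and $\mathbb E_u[tt']=\widetilde O(N^{-1})$.

Given $t$ and $t'$, the components of $w,w'$ in $U_\nu$ are uniform on spheres. They are equal if the player shares and are independent otherwise. By (11), the cross-covariance of $w$ and $w'$ is therefore

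$$\Gamma_\nu=\frac{1+o(1)}{2N}\operatorname{Proj}_{U_\nu}+\widetilde O(N^{-1})\,v^\nu(v^\nu)^T.\tag{14}$$

Also, $B\equiv\mathbb E_uW$ and $B'\equiv\mathbb E_uW'$ have zero diagonals, and they differ from $-\frac12\hat u\hat u^T$ by $\widetilde O(N^{-1/2})$ in the Frobenius norm.

Let $|z|,|z'|\le\frac12$, and put $A\equiv I+zB$ and $A'\equiv I+z'B'$. We have $\operatorname{tr}B=0$, while for $j\ge2$ we have $|\operatorname{tr}B^j|\le1$ and $\operatorname{tr}B^j\to(-\frac12)^j$. Thus, uniformly,

$$\det A\to\exp\Big(-\sum_{j\ge2}\frac{(z/2)^j}j\Big)=\Big(1-\frac z2\Big)e^{z/2},$$

and likewise for $A'$.

Put $V\equiv(W-B)A^{-1}$ and $V'\equiv(W'-B')A'^{-1}$, so that $\det(I+zW)=\det A\det(I+zV)$. The pairs of rows of $V,V'$ are independent and centered. Principal minors on different index sets therefore have products of mean zero, and

$$\mathbb E_u\big[\det(I+zW)\det(I+z'W')\big]=\det A\det A'\sum_{S\subseteq\{1,\dots,N\}}(zz')^{|S|}\,\mathbb E_u\big[\det V_{SS}\det V'_{SS}\big].\tag{15}$$

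Each column of $B$ has norm $\widetilde O(N^{-1/2})$. Hence $|A^{-1}\delta^i-\delta^i|=\widetilde O(N^{-1/2})$, and likewise for $A'$. By (14),

$$\mathbb E_u[V_{\nu i}V'_{\nu i'}]=(A^{-1}\delta^i)^T\,\Gamma_\nu\,A'^{-1}\delta^{i'}=\frac{\mathbf 1_{\{i=i'\ne\nu\}}+o(1)}{2N}.$$

Expanding both minors over permutations, we see that for fixed $j=|S|$ the expectation on the right of (15) is $(2N)^{-j}(d_j+o(1))$. Its sum over the sets of size $j$ tends to $d_j/(2^jj!)$.

Only sets of size at most $\min(k,l)$ affect the coefficient of $z^kz'^l$ in (15). The convergence of their contribution is uniform in $z,z'$, so the Taylor coefficients converge by Cauchy's formula. Since $\sum_jd_jy^j/j!=e^{-y}/(1-y)$, the limit is $H_{kl}$. □

## 4 The Number of Equilibria

Before stating the theorem, we explain the coincidence between (12) and Proposition 5. When all equilibria of $G_\infty$ are interior, the fixed point index theorem for the best reply map gives

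$$\sum_{\beta\text{ active}}\frac{\tau_0(W_\beta)+\dots+\tau_N(W_\beta)}{|\det(I+W_\beta)|}=1.$$

The proof below does not use this identity. It shows that the sum remains close to one when the numerator is cut off after a bounded number of terms.

**Theorem 1** Fix $\gamma>0$, and let $Z_\rho$ be the number of equilibria of the random game $G_\rho$ of Section 2.

(a) For every $\varepsilon>0$ there are $C$ and $N_0$, depending only on $\gamma$ and $\varepsilon$, such that for all $N\ge N_0$, all odd $m\ge N^4$ and all $\rho\in[mN^C,\infty]$,

$$\mathbb P\Big(N^{-C}\gamma^N\sqrt{N!}\ \le\ Z_\rho\ \le\ C\,\gamma^N\sqrt{N!}\Big)\ \ge\ 1-\varepsilon.$$

In particular, this holds for the nonsmooth game $G_\infty$.

(b) If $N\to\infty$, with $m$ odd, $\rho\ge1$ and $\rho N(N+\log m)/m\to0$, then $\mathbb P(Z_\rho=1)\to1$.

**Proof.** (a) By Proposition 1(a) and Markov's inequality, the upper bound fails with probability at most $\varepsilon/4$ when $C$ is large.

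For the lower bound, use (12) to fix $K\ge1$ such that

$$\frac2{\sqrt e}\sum_{k,l\le K}H_{kl}<1+\frac\varepsilon{16},$$

and put $\omega\equiv\tau_0+\dots+\tau_K$. Hadamard's inequality gives $|\omega(W_\beta)|\le N^{2K}$. Fix $\alpha$ with $C_0-\alpha/2\le-4K-1$. Call a matrix $W$, and any basis with this matrix, *good* if $|\det(I+W)|\ge N^{-\alpha}\Delta$. Define

$$Y\equiv\sum_{\beta\text{ active and good}}\frac{\omega(W_\beta)}{|\det(I+W_\beta)|}.$$

For independent uniform rows, $\mathbb E\omega(W)=1$. By Proposition 2, such a $W$ fails to be good with probability at most $N^{-4K-1}$. Since $q^N\to1$, Proposition 1(b) gives $\mathbb EY=1+o(1)$.

By Proposition 1(b) again, the terms $\beta=\beta'$ contribute at most $N^{4K+\alpha}/\Delta=o(1)$ to $\mathbb EY^2$. The other terms contribute the integral of $\omega(W)\omega(W')$ with respect to $\Pi$ over pairs of good matrices.

To remove the restriction to good matrices, take $u\in T$ and condition $\mathbb P_u$ on the set of players who share. Except with negligible probability, at least two players do not share. By (13), the rows of the players who do not share satisfy (i) of Proposition 2, and the other rows satisfy (ii). Hence, by Propositions 2 and 5, the pairs that are not both good have $\Pi$-measure $O(N^{-4K-1})$. Dropping the restriction therefore changes the integral by $o(1)$. Propositions 5 and 6 now yield

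$$\mathbb EY^2=\frac2{\sqrt e}\sum_{k,l\le K}H_{kl}+o(1).$$

Thus $\mathbb E(Y-1)^2\le\varepsilon/16+o(1)$, and $Y\ge\frac12$ with probability at least $1-\varepsilon/4-o(1)$. On this event,

$$\sum_{\beta\text{ active and good}}\frac1{|\det(I+W_\beta)|}\ \ge\ \frac12N^{-2K}.\tag{16}$$

If $mN^{2K+1}\le\rho<\infty$, then by Proposition 1(c) the crowded bases contribute more than $\frac14N^{-2K}$ to (16) with probability at most $4/L=o(1)$. If $\rho=\infty$, no basis needs to be discarded. Each remaining basis gives a distinct equilibrium of $G_\rho$ and contributes at most $N^\alpha/\Delta$ to (16). Hence

$$Z_\rho\ge\tfrac14N^{-2K-\alpha}\Delta$$

with probability at least $1-\varepsilon/4-o(1)$. This proves (a).

(b) We bound $\kappa$. Put $n_\rho\equiv m/(2L\rho)$, so that $n_\rho/(N+\log m)\to\infty$ and eventually $\rho\le m$. In the uncoupled game, a free player's central terms are those whose offsets lie in an open interval of length $2/\rho$ inside $[-2,2]$. That interval contains one of the at most $4\rho$ intervals $(j/\rho,(j+1)/\rho)\subset[-2,2]$ with $j$ an integer. By Chernoff's bound, each of these contains fewer than $n_\rho/2$ of the player's offsets with probability at most $e^{-n_\rho/8}$. Therefore

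$$\kappa\le2/n_\rho+4\rho\,e^{-n_\rho/8}=o(1/N).$$

Proposition 1(a) now gives $(\mathbb EZ_\rho)^2\le1+\sum_{j\ge2}(\gamma^2N\kappa)^j\to1$. Since $Z_\rho\ge1$, it follows that $\mathbb P(Z_\rho=1)\to1$. □

## References

[1] D. Achlioptas and Y. Peres, The threshold for random $k$-SAT is $2^k\log2-O(k)$, *J. Amer. Math. Soc.* 17 (2004) 947–973.

[2] J. Berg and M. Weigt, Entropy and typical properties of Nash equilibria in two-player games, *Europhys. Lett.* 48 (1999) 129–135.

[3] X. Chen, A. Shapiro and H. Sun, Convergence analysis of sample average approximation of two-stage stochastic generalized equations, *SIAM J. Optim.* 29 (2019) 135–161.

[4] Y.V. Fyodorov and B.A. Khoruzhenko, Nonlinear analogue of the May–Wigner instability transition, *Proc. Natl. Acad. Sci. USA* 113 (2016) 6827–6832.

[5] H. Kaido and K. Wüthrich, Decentralization estimators for instrumental variable quantile regression models, *Quant. Econ.* 12 (2021) 443–475.

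[6] P. Kivimae, Concentration of equilibria and relative instability in disordered non-relaxational dynamics, *Comm. Math. Phys.* 405 (2024).

[7] K. Knight, Asymptotics of the regression quantile basic solution under misspecification, *Appl. Math.* 53 (2008) 223–234.

[8] R. Koenker and G. Bassett, Regression quantiles, *Econometrica* 46 (1978) 33–50.

[9] A. McLennan, The expected number of Nash equilibria of a normal form game, *Econometrica* 73 (2005) 141–174.

[10] F.W.J. Olver, D.W. Lozier, R.F. Boisvert and C.W. Clark (eds.), *NIST Handbook of Mathematical Functions*, Cambridge University Press, New York, 2010.

[11] J.S. Pang and J. Sun, Nash equilibria with piecewise quadratic costs, *Pac. J. Optim.* 2 (2006) 679–692.

[12] Y. Rinott and M. Scarsini, On the number of pure strategy Nash equilibria in random games, *Games Econom. Behav.* 33 (2000) 274–293.

[13] R.W. Robinson and N.C. Wormald, Almost all cubic graphs are Hamiltonian, *Random Structures Algorithms* 3 (1992) 117–125.

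[14] E. Subag, The complexity of spherical $p$-spin models: a second moment approach, *Ann. Probab.* 45 (2017) 3385–3450.

[15] T. Tao and V. Vu, On random $\pm1$ matrices: singularity and determinant, *Random Structures Algorithms* 28 (2006) 1–23.

[16] H. Xu and D. Zhang, Stochastic Nash equilibrium problems: sample average approximation and applications, *Comput. Optim. Appl.* 55 (2013) 597–645.
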